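# HOW MANY ENDMEMBERS CAN VOLUME MINIMIZATION IDENTIFY FROM TWO-ENDMEMBER MIXTURES WHEN THERE ARE TOO FEW BANDS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability results for the minimum volume enclosing simplex allow at most $d+1$ endmembers when the data have dimension $d$. We ask how many endmembers can be identified if the simplex is replaced by a polytope. The setting is noiseless, with $d\ge2$, and the endmembers are the vertices of their convex hull. In place of pure pixels we use the assumption of Ma, Lin, Li and Chi: every ordered pair of endmembers has a two-endmember pixel in which the first has abundance at least $\alpha>1/2$. If the required $\alpha<1$ may not depend on the spectra, the answer is exactly $2d-1$. Up to this number, $\alpha\ge3/4$ suffices in every dimension, and so does a threshold of the form $1/2+O((\log d)/d)$. For $d\ge18$ and at most $2d-3$ endmembers, every $\alpha>1/2$ suffices. With $2d$ or more endmembers, volume minimization can fail on an open set of spectra, however close $\alpha$ is to one.

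**Index Terms—** Multispectral unmixing, minimum volume enclosing polytope, underdetermined mixtures, identifiability, convex geometry

## 1. INTRODUCTION

Blind unmixing seeks the spectra of the materials in a scene, called endmembers, from pixels that are convex combinations of them. Craig [1] proposed to estimate them by the vertices of the minimum volume enclosing simplex (MVES) of the data. The criterion is attractive because it can succeed when no pixel is pure. Lin et al. [2] and Fu et al. [3] proved this for sufficiently spread abundances. Ma, Lin, Li and Chi [4], abridging [2], singled out a concrete case: with four or more endmembers, it is enough to observe, for each pair, two mixtures on opposite sides of the pair's midpoint.

These results need affinely independent endmembers, so a sensor with $M$ bands can resolve at most $M+1$ materials. The restriction is harmless for hyperspectral images. It is serious for multispectral ones, where underdetermined unmixing is an active subject [5].

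Two earlier works are closest to ours in removing the restriction. Leplat, Ang and Gillis [6] applied a regularized log-determinant surrogate of the volume to rank-deficient problems, with good empirical results. Abdolali and Gillis [7] proved identifiability of general endmember polytopes by a different principle, which is to count the pixels on each facet of the data hull. They require true facets to carry more pixels than spurious ones, a property that additional pixels can destroy. We know of no identifiability theorem for the volume of the enclosing polytope itself, beyond the simplex case and without pure pixels. This leads to our question:

*Keep the noiseless two-endmember pixels of [4], but drop affine independence. How many endmembers does the smallest enclosing polytope identify, whatever their spectra and whatever the other pixels are?*

One might expect no improvement on the simplex. An endmember may protrude only slightly from the hull of the others, so that a competing polytope can drop it at little cost and use the spare vertex elsewhere. The usual proof is also unavailable: the volume is no longer a determinant, and the spectra cannot be removed by a change of coordinates.

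We show that in dimension $d\ge2$ the answer is nevertheless $2d-1$, for endmembers in convex position and two-endmember pixels with dominant abundance at least $3/4$. No abundance threshold below one works for all spectra once there are $2d$ endmembers. The mechanism is that any two facets of a $d$-dimensional polytope with fewer than $2d$ vertices must meet. We use this to show that such a polytope cannot cut off the corners of the true polytope without adding more volume than it saves.

We write $\operatorname{conv}$, $\operatorname{cone}$ and $\operatorname{vol}$ for convex hull, conic hull and $d$-dimensional volume. The symmetric difference of two sets is $P\triangle B$, the unit coordinate vectors are $\mathbf e_i$, the all-one vector is $\mathbf 1$, and $x_+=\max\{x,0\}$.

## 2. PROBLEM STATEMENT AND BACKGROUND

The pixels follow the noiseless linear mixing model

$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad n=1,\dots,L,\tag{1}$$

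with $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$. We assume throughout that

- i) $\mathbf s_n\ge\mathbf 0$ and $\mathbf 1^T\mathbf s_n=1$ for all $n$;
- ii) the $\mathbf a_i$ are distinct, and each is a vertex of $P=\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_N\}$;
- iii) $P$ has dimension $d\ge2$.

Condition ii) replaces full column rank. It cannot be avoided, since an endmember inside the hull of the others has no effect on $P$. The following is the assumption of [4], with its dominance level made explicit.

**Assumption 1** *There is $\alpha\in(\frac12,1)$ such that, for each ordered pair $i\ne j$, some pixel has abundance vector $\alpha_{ij}\mathbf e_i+(1-\alpha_{ij})\mathbf e_j$ with $\alpha\le\alpha_{ij}\le1$.*

The remaining pixels are arbitrary. The data contain two distinct points of the line through any two endmembers, so they have the same affine hull as $P$. We identify this hull with $\mathbb R^d$. Given a vertex budget $K\ge N$, the *minimum volume enclosing polytope* problem is

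$$
\begin{aligned}
\min_{\mathbf b_1,\dots,\mathbf b_K\in\mathbb R^d}\quad&\operatorname{vol}(B),\qquad B=\operatorname{conv}\{\mathbf b_1,\dots,\mathbf b_K\},\\
\text{s.t.}\quad&\mathbf x_n\in B,\quad n=1,\dots,L.
\end{aligned}\tag{2}
$$

We say that (2) *identifies the endmembers* if every feasible $B\ne P$ has $\operatorname{vol}(B)>\operatorname{vol}(P)$. The vertices of the optimal polytope then give both the endmembers and their number. The abundances of a general pixel need not be unique when $N>d+1$, and we make no claim about them.

For $K=N=d+1$, problem (2) is the MVES problem, and the known result is as follows.

**Fact 1 ([4], Claim 1)** *Suppose that Assumption 1 holds and $K=N=d+1$. Then (2) identifies the endmembers if $d=2$ and $\alpha>\frac23$, or if $d\ge3$.*

Our proofs do not use Fact 1.

## 3. THE MAIN RESULT

Define the dominance ratio

$$\rho=\frac{\alpha}{1-\alpha}>1.$$

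**Claim 1** *Suppose that i)–iii) and Assumption 1 hold, and that $N\le K\le 2d-1$. Then (2) identifies the endmembers in each of the following cases:*

1. *$\alpha\ge\frac34$;*
2. *$\alpha\ge\frac12+\frac{\ln(8d)}{4(d-1)}$;*
3. *$K\le2d-3$ and $d\ge18$, or $K\le 2d-4$ and $d\ge9$.*

*Cases 2 and 3 are instances of a more general sufficient condition: for some integer $m$ with $K-d\le m\le d-1$,*

$$\binom{d-1}{m}\rho^{\,m}>4N.\tag{3}$$

The next claim shows that the number $2d-1$ is exact, and describes what is lost beyond it.

**Claim 2** *Let $d\ge2$ and $K=N\ge2d$.*

1. *For every $\alpha\in(\frac12,1)$, there is a nonempty open set of endmember configurations in $\mathbb R^d$, satisfying ii) and iii), for which the $N(N-1)$ pixels $\alpha\mathbf a_i+(1-\alpha)\mathbf a_j$, $i\neq j$, are enclosed by a polytope with $2d$ vertices and volume less than $\operatorname{vol}(P)$.*
2. *For each fixed configuration satisfying ii) and iii), there is $\alpha(P)<1$ such that (2) identifies the endmembers whenever Assumption 1 holds with $\alpha\ge\alpha(P)$.*

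Three consequences deserve mention. First, a purity threshold independent of the spectra exists if and only if $N\le2d-1$. In that range there is no conditioning requirement. Two endmembers may nearly coincide, and one may lie arbitrarily close to the hull of the others.

Second, the extra endmembers cost little purity. The most notable part of Fact 1 is that any $\alpha>\frac12$ will do. For $d\ge18$ this remains true up to $N=2d-3$, which is within two of the largest possible value.

Third, $N$ need not be known. When the endmembers may be affinely dependent, it cannot be read from the rank of the data. In cases 1 and 2, one may simply take $K=2d-1$, and the spare vertices go unused.

## 4. PROOF OF THE MAIN RESULT

Define the truncated polytope

$$P_\alpha=\operatorname{conv}\{\alpha\mathbf a_i+(1-\alpha)\mathbf a_j: i\ne j\}.$$

It has dimension $d$ and grows with $\alpha$. Each of its generators lies between the pixels of the pairs $(i,j)$ and $(j,i)$, so every feasible $B$ contains $P_\alpha$. We therefore fix a polytope $B\supseteq P_\alpha$ and compare the volume it saves, $\operatorname{vol}(P\setminus B)$, with the volume it adds, $\operatorname{vol}(B\setminus P)$.

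### 4.1. Locating the saved volume

Let $D_i=\operatorname{conv}\{\mathbf a_j:j\ne i\}$. Taking convex combinations of the generators of $P_\alpha$ gives

$$\alpha\mathbf a_i+(1-\alpha)\mathbf z\in B,\qquad (1-\alpha)\mathbf a_i+\alpha\mathbf z\in B\qquad\text{for all }\mathbf z\in D_i.\tag{4}$$

Thus every ray from $\mathbf a_i$ through $D_i$ meets $B$. Let $H_i$ consist of the points of these rays that come strictly before $B$. It is empty if $\mathbf a_i\in B$.

**Proposition 1** *$P\setminus B=H_1\cup\dots\cup H_N$, and every point of $H_i$ is within distance $(1-\alpha)\operatorname{diam}(P)$ of $\mathbf a_i$.*

*Proof.* The inclusion $H_i\subseteq P\setminus B$ and the distance bound follow from (4).

Conversely, let $\mathbf x=\sum_j\theta_j\mathbf a_j$ be a convex combination outside $B$. A vertex of $\{\boldsymbol\theta:\mathbf 0\le\boldsymbol\theta\le\alpha\mathbf 1,\ \mathbf 1^T\boldsymbol\theta=1\}$ has at most one coordinate strictly between $0$ and $\alpha$, so it has the form $\alpha\mathbf e_i+(1-\alpha)\mathbf e_j$. Since $\mathbf x\notin P_\alpha$, it follows that $\theta_i>\alpha$ for some $i$. Hence $\mathbf x$ lies on a segment from $\mathbf a_i$ to a point $\alpha\mathbf a_i+(1-\alpha)\mathbf z\in B$ with $\mathbf z\in D_i$. As $B$ is convex and $\mathbf x\notin B$, we have $\mathbf x\in H_i$. ∎

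### 4.2. A polytope with few vertices, seen from outside

This step concerns $B$ alone. Suppose that $\mathbf 0\notin B$, and let $\Omega$ be the set of unit vectors $\mathbf u$ whose rays meet $B$. The ray in direction $\mathbf u$ enters $B$ at distance $r(\mathbf u)$ and leaves it at distance $R(\mathbf u)$. Define

$$t(\mathbf u)=\frac{R(\mathbf u)}{r(\mathbf u)}-1,\qquad \mathrm d\omega=\frac1d\,R(\mathbf u)^d\,\mathrm d\mathbf u,$$

where $\mathrm d\mathbf u$ is surface measure on the unit sphere. Thus $t$ is the relative thickness of $B$ along a ray, and $\omega$ is the volume swept by the rays up to their exit points. The next proposition says that a polytope with few vertices has many thin directions.

**Proposition 2** *Let $B\subset\mathbb R^d$ be a $d$-dimensional polytope with $\mathbf 0\notin B$ and at most $d+m$ vertices, where $1\le m\le d-1$. Then the distribution of $t$ under $\omega$ has a density $t^{m-1}\varphi(t)$ on $(0,\infty)$, with $\varphi$ finite, nonnegative and nonincreasing.*

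*Proof.* Call a facet $G$ of $B$ a *front facet* if there is a linear function $\ell_G$ with $\ell_G=1$ on $G$ and $\ell_G\ge1$ on $B$. Call it a *back facet* if the same holds with $\ell_G\le1$ on $B$. Triangulate the back facets without adding vertices. Almost every ray that meets $B$ enters through exactly one front facet $G$ and leaves through exactly one simplex $T$ of these triangulations. It suffices to treat the rays of one pair $(G,T)$ and then sum.

The exit points of these rays form the closed convex set

$$Q=T\cap\operatorname{cone}(G).$$

The ray through $\mathbf y\in Q$ enters $B$ at $\mathbf y/\ell_G(\mathbf y)$, so $t=\ell_G(\mathbf y)-1$. By the volume formula for a pyramid, the exit-point map carries $\omega$ to a constant multiple of Lebesgue measure on $T$.

The simplex $T$ has $d$ vertices and $G$ has at least $d$. They therefore share at least $k=d-m\ge1$ vertices. Let $S$ be the face of $T$ spanned by $k$ shared vertices, and let $S'$ be the face spanned by the other $m$ vertices of $T$. By the aggregation property of the Dirichlet distribution, a uniform point of $T$ can be written as

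$$\mathbf y=(1-\lambda)\mathbf p+\lambda\mathbf q.$$

Here $\mathbf p,\mathbf q,\lambda$ are independent, $\mathbf p$ and $\mathbf q$ are uniform on $S$ and $S'$, and $\lambda\in[0,1]$ has density proportional to $\lambda^{m-1}(1-\lambda)^{k-1}$.

Fix $\mathbf p$ and $\mathbf q$. Since $\mathbf p\in T\cap G\subseteq Q$ and $Q$ is convex, the values of $\lambda$ with $\mathbf y\in Q$ form an interval $[0,\lambda_0]$. On this interval $t=c\lambda$, where $c=\ell_G(\mathbf q)-1$. We have $c>0$ for almost every $\mathbf q$, because $\ell_G\ge1$ on $T$ and $T$ does not lie in the hyperplane of $G$. The contribution of $(\mathbf p,\mathbf q)$ to the density of $t$ is thus a constant multiple of

$$t^{m-1}\cdot c^{-m}(1-t/c)^{k-1}\,\mathbb 1\{t\le c\lambda_0\}.$$

The factor following $t^{m-1}$ is nonnegative and nonincreasing in $t$. These properties survive integration over $(\mathbf p,\mathbf q)$ and summation over $(G,T)$. Finally, $\varphi(t)<\infty$ for $t>0$, since $\varphi$ is nonincreasing and $\omega$ is finite. ∎

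We apply Proposition 2 through the standard comparison for functions with one sign change. Let $w$ be bounded and measurable, with $w\ge0$ on $(0,t_0)$ and $w\le0$ on $(t_0,\infty)$ for some $t_0>0$. Suppose that $w(t)t^{m-1}$ is integrable. Since $w(t)\varphi(t)\ge w(t)\varphi(t_0)$ for all $t>0$,

$$\int_0^\infty w(t)\,t^{m-1}\,\mathrm dt\ge0\quad\Longrightarrow\quad\int_\Omega w(t(\mathbf u))\,\mathrm d\omega\ge0.\tag{5}$$

### 4.3. The cost of cutting one corner

**Theorem 1** *Let $B\supseteq P_\alpha$ be a polytope with at most $d+m$ vertices, where $1\le m\le d-1$. For every $i$,*

$$\operatorname{vol}(P\triangle B)\ge\frac12\binom{d-1}{m}\rho^{\,m}\operatorname{vol}(H_i).\tag{6}$$

*If $\alpha\ge\frac34$, then also*

$$\operatorname{vol}(B\setminus P)\ge2d\operatorname{vol}(H_i).\tag{7}$$

*Proof.* We may assume that $\mathbf a_i\notin B$, and translate so that $\mathbf a_i=\mathbf 0$. Let $\Omega_0\subseteq\Omega$ be the set of directions of $\operatorname{cone}(D_i)$, a cone that contains $P$. Polar coordinates give

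$$\operatorname{vol}(H_i)=\int_{\Omega_0}(1+t)^{-d}\,\mathrm d\omega,\qquad
\operatorname{vol}(B\setminus P)\ge\int_{\Omega\setminus\Omega_0}\big[1-(1+t)^{-d}\big]\,\mathrm d\omega.\tag{8}$$

For $\mathbf u\in\Omega_0$, choose $\mathbf z\in D_i$ on its ray. By (4),

$$r(\mathbf u)\le(1-\alpha)\|\mathbf z\|,\qquad R(\mathbf u)\ge\alpha\|\mathbf z\|.\tag{9}$$

*Proof of (7).* If $\alpha\ge\frac34$, then (9) gives $t\ge2$ on $\Omega_0$. Put

$$w(t)=\begin{cases}1-(1+t)^{-d},&t<2,\\-2d\,(1+t)^{-d},&t\ge2.\end{cases}$$

By (8), $\operatorname{vol}(B\setminus P)-2d\operatorname{vol}(H_i)\ge\int_\Omega w\,\mathrm d\omega$. Since $B$ has at most $2d-1$ vertices, we may use (5) with $m=d-1$. The derivative of $(t/(1+t))^{d-1}$ is $(d-1)t^{d-2}(1+t)^{-d}$, so

$$(d-1)\int_0^\infty w(t)\,t^{d-2}\,\mathrm dt=2^{d-1}-2d+(2d-1)\left(\tfrac23\right)^{d-1}.$$

This equals $0$ for $d=2$ and $\frac29$ for $d=3$. It is positive for $d\ge4$, where $2^{d-1}\ge2d$. Hence (7) holds.

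*Proof of (6).* Let $\Gamma=\frac12\binom{d-1}{m}\rho^m$. Since $H_i\subseteq P\triangle B$, we may assume that $\Gamma\ge1$. Put $h=1+\rho=1/(1-\alpha)$.

By (9), a ray with direction in $\Omega_0$ stays in $P$ at least up to distance $hr$. If it leaves $B$ earlier, the stretch from $R$ to $hr$ lies in $P\setminus B$. Therefore

$$\operatorname{vol}(P\setminus B)\ge\int_{\Omega_0}g(t)\,\mathrm d\omega,\qquad g(t)=\left[\Big(\frac h{1+t}\Big)^d-1\right]_+.$$

Together with (8), this gives $\operatorname{vol}(P\triangle B)-\Gamma\operatorname{vol}(H_i)\ge\int_\Omega w\,\mathrm d\omega$, where now

$$w(t)=\min\big\{1-(1+t)^{-d},\ \ g(t)-\Gamma(1+t)^{-d}\big\}.$$

The first entry is nonnegative. The second has the sign of $[h^d-(1+t)^d]_+-\Gamma$. This expression is nonincreasing, positive at $t=0$ by the binomial theorem, and negative for $t\ge\rho$. So $w$ has the sign pattern required in (5).

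Since $\Gamma\ge1$, we have $w(t)\ge\min\{1,g(t)\}-\Gamma(1+t)^{-d}$. The beta integral gives

$$\Gamma\int_0^\infty\frac{t^{m-1}}{(1+t)^d}\,\mathrm dt=\Gamma\,\frac{(m-1)!\,(d-m-1)!}{(d-1)!}=\frac{\rho^m}{2m}.$$

By (5), it remains to prove that

$$\int_0^\rho\min\{1,g(t)\}\,t^{m-1}\,\mathrm dt\ge\frac{\rho^m}{2m}.\tag{10}$$

Write $t=\rho s$ with $0<s\le1$. Since $\rho\ge1$ and $d\ge m+1$,

$$1+g(\rho s)=\Big(\frac{1+\rho}{1+\rho s}\Big)^d\ge\Big(\frac2{1+s}\Big)^{m+1}.$$

Suppose first that $s=e^{-2x}$ with $0\le x\le(\ln2)/m$. Then $(m+1)x/2\le1$, and $\cosh x\le e^{x^2/2}$ yields

$$\Big(\frac2{1+s}\Big)^{m+1}=\Big(\frac{e^x}{\cosh x}\Big)^{m+1}\ge e^{(m+1)(x-x^2/2)}\ge e^{mx}=s^{-m/2}.$$

At $x=(\ln2)/m$ the right side is $2$. For smaller $s$ the left side is at least $2$, by monotonicity. Hence $\min\{1,g(\rho s)\}\ge\min\{1,s^{-m/2}-1\}$ on $(0,1]$. Substituting $z=s^m$, the left side of (10) is at least

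$$\frac{\rho^m}{m}\int_0^1\min\{1,z^{-1/2}-1\}\,\mathrm dz=\frac{\rho^m}{2m}.\qquad∎$$

### 4.4. Summing over the corners

**Theorem 2** *Let $B\supseteq P_\alpha$ be a polytope with at most $d+m$ vertices, where $1\le m\le d-1$. Then*

$$\operatorname{vol}(B)-\operatorname{vol}(P)\ge\kappa\operatorname{vol}(P\triangle B),\qquad\kappa=1-\frac{4N}{\binom{d-1}{m}\rho^m}.\tag{11}$$

*If $\alpha\ge\frac34$ and $N\le2d-1$, the inequality also holds with $\kappa=1/(4d)$.*

*Proof.* Put $X=\operatorname{vol}(B\setminus P)$ and $Y=\operatorname{vol}(P\setminus B)$. The left side of (11) is $X-Y$, and $\operatorname{vol}(P\triangle B)=X+Y$.

With $\Gamma$ as above, Proposition 1 and (6) give $Y\le(N/\Gamma)(X+Y)$. Thus $X-Y\ge(1-2N/\Gamma)(X+Y)$, which is (11).

Under the additional hypotheses, Proposition 1 and (7) give $Y\le\frac{2d-1}{2d}X$. Hence $X-Y\ge X/(2d)\ge(X+Y)/(4d)$. ∎

*Proof of Claim 1.* Distinct $d$-dimensional polytopes have a symmetric difference of positive volume. Theorem 2 therefore gives identifiability whenever $\kappa>0$, which proves case 1 and the sufficiency of (3).

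In case 2, take $m=d-1$. Since $\ln\rho\ge4(\alpha-\frac12)$, we obtain $\rho^{d-1}\ge8d>4N$.

In case 3, take $m=d-3$ or $m=d-4$, respectively. We have

$$\binom{d-1}{2}\ge4(2d-3)\quad(d\ge18),\qquad\binom{d-1}{3}\ge4(2d-4)\quad(d\ge9),$$

because these inequalities reduce to $d^2-19d+26\ge0$ and $(d-1)(d-3)\ge48$. As $\rho>1$, condition (3) follows. ∎

Theorem 2 also covers inexact optimization. When $\kappa>0$, a feasible polytope whose volume is within $\varepsilon$ of the minimum differs from $P$ by a set of volume at most $\varepsilon/\kappa$.

### 4.5. The case of $2d$ or more endmembers

*Proof of Claim 2, part 1.* Put $\eta=1-\alpha$. Choose $\varepsilon>0$ with $(1+\varepsilon)^d-\eta^d<1$, and then a finite $p>1$ with $d^{1-1/p}\le1+\varepsilon$. Let $\mathbf a_1=\mathbf 0$. Let $\mathbf a_2,\dots,\mathbf a_N$ be distinct nonnegative vectors of unit $\ell_p$ norm that include $\mathbf e_1,\dots,\mathbf e_d$.

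The vectors $\mathbf a_2,\dots,\mathbf a_N$ are vertices of $P$, by strict convexity of the $\ell_p$ ball. They satisfy $1\le\mathbf 1^T\mathbf a_j\le1+\varepsilon$, so the origin is a vertex too. All the pixels lie in the frustum

$$B=\{\mathbf x\ge\mathbf 0:\ \eta\le\mathbf 1^T\mathbf x\le1+\varepsilon\}.$$

It has $2d$ vertices, and

$$\operatorname{vol}(B)=\frac{(1+\varepsilon)^d-\eta^d}{d!}<\frac1{d!}\le\operatorname{vol}(P).$$

A slight dilation of $B$ about an interior point puts the pixels in its interior and preserves this inequality. Containment, the volume inequality, ii) and iii) then persist under all small perturbations of the endmembers. ∎

*Proof of Claim 2, part 2.* Suppose the statement is false. Then there are $\alpha_n\uparrow1$ and polytopes $B_n\ne P$, each generated by $N$ points, with $P_{\alpha_n}\subseteq B_n$ and $\operatorname{vol}(B_n)\le\operatorname{vol}(P)$. They contain a fixed ball and have bounded volume, so they are uniformly bounded. Pass to a subsequence along which the generators converge. The limiting hull contains $P$ and has no larger volume, so it equals $P$. After relabeling, the generators satisfy $\mathbf b_i\to\mathbf a_i$.

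For each facet $F$ of $P$, let $f_F$ be the signed distance to its hyperplane, positive inside $P$. Put $\delta=\max_{F,i}[-f_F(\mathbf b_i)]_+$. Below, $n$ is large, and $c_1,c_2,c_3>0$ do not depend on $n$.

Write the midpoint of an edge $[\mathbf a_i,\mathbf a_j]$ of $P$ as a convex combination $\sum_l\theta_l\mathbf b_l$. This midpoint has only one convex representation by the $\mathbf a_l$, so $\theta_i\to\frac12$. For a facet $F$ containing the edge,

$$0=\sum_l\theta_lf_F(\mathbf b_l)\ge\theta_if_F(\mathbf b_i)-\delta,$$

and hence $|f_F(\mathbf b_i)|\le3\delta$. Every facet at $\mathbf a_i$ contains an edge at $\mathbf a_i$, and the normals of these facets span $\mathbb R^d$. It follows that $\|\mathbf b_i-\mathbf a_i\|\le c_1\delta$ for all $i$. In particular, $\delta>0$.

Comparing support functions shows that $P\setminus B_n$ lies within $c_1\delta$ of the boundary of $P$. By Proposition 1, it also lies within $(1-\alpha_n)\operatorname{diam}(P)$ of the vertices. Therefore

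$$\operatorname{vol}(P\setminus B_n)\le c_2\,\delta\,(1-\alpha_n)^{d-1}.$$

Now choose $F$ and $i$ with $f_F(\mathbf b_i)=-\delta$. The set $F\cap P_{\alpha_1}$ has dimension $d-1$, since it contains two points of each segment joining vertices of $F$. The pyramid over this set with apex $\mathbf b_i$ lies in $B_n\setminus P$, apart from its base. Hence $\operatorname{vol}(B_n\setminus P)\ge c_3\delta$. For large $n$, the two bounds give $\operatorname{vol}(B_n)>\operatorname{vol}(P)$, a contradiction. ∎

## 5. NUMERICAL ILLUSTRATIONS

Table 1 lists the largest $N=K$ certified by Claim 1. The entries are evaluations of its conditions and involve no simulation. A dash means that Claim 1 certifies no value of $N$; Fact 1 still covers $N=d+1$ in those cases. By Claim 2, the last column cannot be improved.

**Table 1.** Number of endmembers guaranteed to be identified.

| $d$ | Fact 1 | any $\alpha>1/2$ | $\alpha=0.6$ | $\alpha=2/3$ | $\alpha=3/4$ |
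|---|---|---|---|---|---|
| 4 | 5 | – | – | – | 7 |
| 6 | 7 | – | 8 | 10 | 11 |
| 8 | 9 | – | 14 | 15 | 15 |
| 10 | 11 | 16 | 18 | 19 | 19 |
| 12 | 13 | 20 | 22 | 23 | 23 |
| 18 | 19 | 33 | 35 | 35 | 35 |

The transition can be seen explicitly for $d=3$ and $\alpha=\frac34$. Any five endmembers satisfying ii) and iii) are identified. Now take the six endmembers $\mathbf 0,\mathbf e_1,\mathbf e_2,\mathbf e_3$ and $1.005\,(\mathbf e_1+\mathbf e_j)/2$ for $j=2,3$. Their thirty pixels $\frac34\mathbf a_i+\frac14\mathbf a_j$ lie in the six-vertex frustum $\{\mathbf x\ge\mathbf 0:\frac14\le\mathbf 1^T\mathbf x\le1.005\}$. Its volume is $(1.005^3-4^{-3})/6<1/6\le\operatorname{vol}(P)$, so the true polytope is not optimal.

## 6. CONCLUSIONS AND DISCUSSIONS

For noiseless data that satisfy the two-endmember assumption of [4], volume minimization does not need affinely independent endmembers. In dimension $d\ge2$, it identifies up to $2d-1$ endmembers in convex position at a purity level independent of their spectra. No such guarantee is possible for $2d$ or more. This limit belongs to the volume criterion; methods that use other information, such as [7], are not subject to it.

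The count $2d-1$ is exact, but we have not determined the best purity threshold in every case. In particular, we do not know whether every $\alpha>\frac12$ suffices for $N=2d-2$ and $N=2d-1$ in large dimension, where our bound exceeds $\frac12$ by $O((\log d)/d)$. Efficient algorithms for (2) and the effect of noise are also not addressed here.
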